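\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{{\mathcal A}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Sm}{{\mathcal S}}
\newcommand{\R}{{\mathbb R}}

\title{A Short Convergence Proof for Support Based Optimization with Eigenvalue Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mengi's support based algorithm maximizes a linear function subject to a constraint on the smallest eigenvalue of an analytic Hermitian matrix-valued function. The main theorem of his 2013 preprint asserts convergence to a local maximizer. We show that this is false as printed, because its proof uses two premises that can fail. With these premises added, and both are necessary, we prove the theorem in two elementary paragraphs by squaring the update rule. Without them, the same identity and Kurdyka's gradient inequality show that the iterates still converge, to a stationary point, with no constraint qualification. We also give short proofs of the support inequality and of the rate of convergence.
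\end{abstract}

\section{Introduction}

Let $\A:\R^d\to{\mathbb C}^{n\times n}$ be analytic and Hermitian, and let $\lambda(\omega)$ be the smallest eigenvalue of $\A(\omega)$. The problem of interest is
\begin{equation}\label{eq:problem}
{\rm maximize}\quad c^T\omega\qquad{\rm subject\ to}\quad \lambda(\omega)\le 0,
\end{equation}
where $c$ is scaled to have Euclidean norm $\|c\|=1$. The feasible set $\F$ is assumed bounded, so it is compact. We write $\Sm$ for the set on which the eigenvalue $\lambda$ is simple, and call $\omega$ \emph{regular} if $\omega\in\Sm$ and $\nabla\lambda(\omega)\ne0$.

The algorithm of Mengi \cite{Mengi2013} requires a constant $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
\nabla^2\lambda(\omega)\preceq\gamma I\qquad\forall\,\omega\in\Sm.
\end{equation}
Given $\omega_k\in\F\cap\Sm$, with $\lambda_k:=\lambda(\omega_k)$ and $\nabla\lambda_k:=\nabla\lambda(\omega_k)$, it chooses $\omega_{k+1}$ to maximize $c^T\omega$ subject to
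\begin{equation}\label{eq:q}
q_k(\omega):=\lambda_k+\nabla\lambda_k^T(\omega-\omega_k)+\frac{\gamma}{2}\|\omega-\omega_k\|^2\le0.
\end{equation}
The main convergence result, \cite[Theorem 3.5]{Mengi2013}, is the following assertion.
\begin{itemize}
\item[\bf (M)] If all iterates are regular, and all local maximizers of (\ref{eq:problem}) are strict and regular, then $\{\omega_k\}$ converges to a local maximizer.
\end{itemize}
Its proof relies on two further premises.
\begin{itemize}
\item[\bf (P1)] Every regular point with $\lambda(\omega)=0$ and $\nabla\lambda(\omega)$ a positive multiple of $c$ is a local maximizer.
\item[\bf (P2)] The sequence $\{\omega_k\}$ has a regular limit point.
\end{itemize}
The first is contained in \cite[Lemma 3.1]{Mengi2013}, which is stated without proof. The second is used when the proof of (M) selects its subsequence. Neither follows from the hypotheses, and \emph{(M) is false as printed}. It can fail on an open set of starting points, even for a problem with a single local maximizer.

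We therefore cannot prove (M) verbatim, and prove two theorems in its place. Theorem \ref{thm:main} gives the whole conclusion of (M) under (P1) and (P2), which are also necessary for that conclusion to hold from every starting point. Its proof uses one identity and compactness. These replace the feasible ascent directions, the neighborhood estimates and the connected components of level sets in \cite{Mengi2013}. Theorem \ref{thm:always} shows that the convergence of $\{\omega_k\}$ claimed in (M) is true with no added premise. It needs only the simplicity of each $\lambda_k$, without which the iteration is not defined.

Quadratic support functions for eigenvalues come from \cite{MYK}. A revised version of \cite{Mengi2013} was published as \cite{Mengi2017}, and its analysis also addresses non-smoothness. We have not had access to its full text, so our theorem references and objections concern the preprint only.

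The algorithm is a close relative of the moving balls method of Auslender, Shefi and Teboulle \cite{AST}, which has an additional proximal term in the objective. They proved stationarity of limit points under the Mangasarian--Fromovitz condition, and we claim no novelty for conclusions of that type. Bolte and Pauwels \cite{BP} obtained convergence of the whole sequence under the same condition, by applying a non-smooth {\L}ojasiewicz inequality to a value function; see \cite{XLP} for recent developments. Nabou and Necoara \cite{NN} use a Lagrangian potential instead. Liu and Pan \cite{LP} admit non-smooth constraints and weaken the condition to a bounded multiplier property. These works treat more general problems, but they need a qualification condition. We avoid one by taking the \emph{reciprocal} of the multiplier as a variable of the Lagrangian, a step that we have not seen in this literature.

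Section \ref{sec:alg} derives the support functions and the update rule. The two convergence theorems are in Section \ref{sec:conv}, and the rate of convergence is in Section \ref{sec:rate}. The counterexamples to (M) occupy Section \ref{sec:case}. No result of \cite{Mengi2013} is assumed.

\section{Derivation of the Update Rule}\label{sec:alg}

We need only textbook facts about $\lambda$. It is continuous, and it is the minimum of $v^*\A(\omega)v$ over unit vectors $v$. The set $\Sm$ is open, and $\lambda$ is analytic on it by the implicit function theorem. If $v$ is a unit eigenvector for $\lambda(\omega)$, then the smooth function $v^*\A(\cdot)v$ touches $\lambda$ from above at $\omega$. For $\omega\in\Sm$ this gives
\begin{equation}\label{eq:grad}
\nabla\lambda(\omega)=g(\omega,v):=\Big(v^*\frac{\partial\A(\omega)}{\partial\omega_j}v\Big)_{j=1}^d .
\end{equation}

In \cite[Section 2]{Mengi2013} the points outside $\Sm$ are taken to be isolated. It is enough that $\Sm$ be dense. The proof follows the standard idea that a minimum of smooth functions becomes concave once a quadratic is subtracted \cite[Theorem 10.33]{RW}.

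\begin{theorem}[Support Functions]\label{thm:support}
Suppose $\Sm$ is dense, $\gamma$ satisfies (\ref{eq:gamma}), and $\omega_k\in\Sm$. Then $\lambda\le q_k$ on $\R^d$.
\end{theorem}
\begin{proof}
Let $m$ be the largest number of distinct eigenvalues attained by $\A(\omega)$, and let $D(\omega)$ be the Gram determinant of $I,\A(\omega),\dots,\A(\omega)^{m-1}$ in the trace inner product. Then $D$ is analytic, and it is nonzero exactly where there are $m$ distinct eigenvalues. Near such a point no eigenvalue can split, so the multiplicity of $\lambda$ is locally constant, and equals one by density. Thus $\{D\ne0\}$ is a dense subset of $\R^d$ contained in $\Sm$. By continuity it suffices to consider $\omega$ in this subset.

Now $D$ has finitely many zeros on the segment from $\omega_k$ to $\omega$. By (\ref{eq:gamma}), the continuous function $\psi(t):=(\lambda-q_k)(\omega_k+t(\omega-\omega_k))$ is concave on each of the intervals into which they cut $[0,1]$. At each cut point a smooth function $\chi$ touches $\psi$ from above, so $\psi'_-\ge\chi'\ge\psi'_+$ there. Hence $\psi$ is concave on $[0,1]$, and $\psi(0)=\psi'(0)=0$ gives $\psi(1)\le0$.
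\end{proof}

Density cannot simply be omitted. For ${\rm diag}(\omega^4+\omega^2-2,\ \omega^4-1,\ \omega^4-1)$ we have $\Sm=(-1,1)$, and (\ref{eq:gamma}) holds with $\gamma=14$, but $\lambda$ has quartic growth.

Completing the square shows that (\ref{eq:q}) describes the ball with center $\omega_k-\nabla\lambda_k/\gamma$ and radius $\rho_k/\gamma$, where
\begin{equation}\label{eq:rho}
\rho_k:=\sqrt{\|\nabla\lambda_k\|^2-2\gamma\lambda_k}.
\end{equation}
The maximizer of $c^T\omega$ lies one radius from the center in the direction $c$. The step $s_k:=\omega_{k+1}-\omega_k$ is therefore determined by
\begin{equation}\label{eq:update}
\nabla\lambda_k=\rho_kc-\gamma s_k .
\end{equation}
By Theorem \ref{thm:support} the ball lies in $\F$, so the iterates stay feasible. This is our only use of that theorem. From now on, as in \cite{Mengi2013}, \emph{$\{\omega_k\}$ is a sequence in $\F\cap\Sm$ that satisfies (\ref{eq:rho}) and (\ref{eq:update})}.

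\section{Convergence}\label{sec:conv}

Call $\omega$ \emph{stationary} if $\lambda(\omega)=0$ and $g(\omega,v)=\rho c$ for some $\rho\ge0$ and some unit null vector $v$ of $\A(\omega)$. At a regular point these are the Karush--Kuhn--Tucker conditions, by (\ref{eq:grad}). Thus (P1) says that regular stationary points are local maximizers.

\begin{lemma}\label{lem:key}
The values $c^T\omega_k$ are nondecreasing, $s_k\to0$, and every limit point of $\{\omega_k\}$ is stationary.
\end{lemma}
\begin{proof}
Take squared norms in (\ref{eq:update}) and substitute (\ref{eq:rho}). Since $\lambda_k\le0$, the result is
\begin{equation}\label{eq:key}
\rho_k\,c^Ts_k=|\lambda_k|+\frac{\gamma}{2}\|s_k\|^2 .
\end{equation}
So either $s_k=0$, or both $\rho_k$ and $c^Ts_k$ are positive. By (\ref{eq:grad}) and the compactness of $\F$, there is an $R$ with $\rho_k<R$ for all $k$. The left-hand sides of (\ref{eq:key}) then sum to at most $R\,{\rm diam}\,\F$, whence $\lambda_k\to0$ and $s_k\to0$. Let $v_k$ be a unit eigenvector for $\lambda_k$. Given a limit point, choose a subsequence tending to it along which $v_k$ and $\rho_k$ also converge. Stationarity follows by passing to the limit in $\A(\omega_k)v_k=\lambda_kv_k$ and $g(\omega_k,v_k)=\rho_kc-\gamma s_k$.
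\end{proof}

It remains to observe that short steps cannot jump over a shell. This is the classical argument behind Ostrowski's theorem on limit sets \cite{Ostrowski}.

\begin{theorem}[Convergence to a Local Maximizer]\label{thm:main}
If a limit point $\omega_*$ of $\{\omega_k\}$ is a strict local maximizer of (\ref{eq:problem}), then $\omega_k\to\omega_*$. In particular, {\rm(M)} holds whenever {\rm(P1)} and {\rm(P2)} do.
\end{theorem}
\begin{proof}
Take any $\delta>0$ so small that $c^T\omega<c^T\omega_*$ for all $\omega\in\F$ with $0<\|\omega-\omega_*\|\le2\delta$. All limit points are feasible and, by monotonicity, have the value $c^T\omega_*$. So the compact shell $\delta\le\|\omega-\omega_*\|\le2\delta$ contains none of them. For all large $k$, therefore, $\omega_k$ is not in the shell and $\|s_k\|<\delta$. One of these iterates is within distance $\delta$ of $\omega_*$, and then so are all later ones. Hence $\omega_k\to\omega_*$. For the last assertion, the regular limit point in (P2) is stationary by Lemma \ref{lem:key}, a local maximizer by (P1), and strict by the hypothesis of (M).
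\end{proof}

This completes the proof of the corrected theorem. The correction adds only what is necessary. Indeed, suppose that all local maximizers are strict and regular, and that every sequence of regular iterates converges to one of them. Then (P2) holds for each such sequence, since its limit is regular. Also (P1) holds, since by (\ref{eq:update}) a regular stationary point generates a constant sequence.

\medskip
We now drop (P1), (P2) and all assumptions on the maximizers. For this extension alone we use a general result of real analytic geometry. A set or function is \emph{globally subanalytic} if it can be defined by a first-order formula over the reals from polynomials and restrictions of analytic functions to compact cubes.

\begin{theorem}[Gradient Inequality; {\cite[Theorems ({\L}I) and 1]{Kurdyka}}]\label{thm:KL}
Let $U\subset\R^N$ be open and bounded, and let $L:U\to(0,\infty)$ be continuously differentiable and globally subanalytic. There are $\kappa,\varepsilon>0$ and $\theta\in(0,1)$ such that $\|\nabla L(x)\|\ge\kappa L(x)^\theta$ for all $x\in U$ with $L(x)<\varepsilon$.
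\end{theorem}

Here $L$ need not extend continuously to the boundary of $U$. This allows us to divide by $\rho$ below, even if $\rho_k\to0$. The final telescoping step is the usual one for descent methods \cite{AMA}.

\begin{theorem}[Convergence in General]\label{thm:always}
We have $\sum_k\|s_k\|<\infty$, so $\{\omega_k\}$ converges to a stationary point.
\end{theorem}
\begin{proof}
If some $s_k$ vanishes, the sequence is constant from then on. So assume $s_k\ne0$, and hence $0<\rho_k<R$, for all $k$. Put $\ell:=\lim c^T\omega_k$, $t_k:=\ell-c^T\omega_k\ge0$, and
\[
L(\omega,\rho):=\ell-c^T\omega+\frac{\lambda(\omega)}{\rho},\qquad L_k:=L(\omega_k,\rho_k).
\]
Identity (\ref{eq:key}) says that
\[
L_k=t_k-\frac{|\lambda_k|}{\rho_k}=t_{k+1}+\frac{\gamma\|s_k\|^2}{2\rho_k}.
\]
Thus $0<L_k\le t_k\to0$ and $L_k-L_{k+1}\ge\gamma\|s_k\|^2/(2\rho_k)$. By (\ref{eq:update}) and (\ref{eq:key}), the derivatives of $L$ at $(\omega_k,\rho_k)$ satisfy
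\[
\nabla_\omega L=-\frac{\gamma s_k}{\rho_k},\qquad
0\le\frac{\partial L}{\partial\rho}=\frac{|\lambda_k|}{\rho_k^2}\le\frac{\|s_k\|}{\rho_k}.
\]
Therefore, with $\beta:=\gamma/(2\gamma+2)$,
\begin{equation}\label{eq:descent}
L_k-L_{k+1}\ge\beta\,\|\nabla L(\omega_k,\rho_k)\|\,\|s_k\|.
\end{equation}

Let $Q$ be a bounded open cube containing $\F$, and let $U$ be the open subset of $(Q\cap\Sm)\times(0,R)$ on which $L>0$. It contains every $(\omega_k,\rho_k)$. The smallest eigenvalue and the condition that it be simple are semialgebraic in the matrix entries, so $L|_U$ is globally subanalytic. For large $k$, the concavity of $t^{1-\theta}$, (\ref{eq:descent}) and Theorem \ref{thm:KL} give
\[
L_k^{1-\theta}-L_{k+1}^{1-\theta}\ge(1-\theta)L_k^{-\theta}(L_k-L_{k+1})\ge(1-\theta)\beta\kappa\,\|s_k\|.
\]
Summing over $k$ proves the first claim. The limit is stationary by Lemma \ref{lem:key}.
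\end{proof}

\section{Linearization: Rate of Convergence}\label{sec:rate}

Suppose that $\omega_k\to\omega_*$, where $\omega_*$ is regular, and that $p_k:=\omega_k-\omega_*$ never vanishes. By Lemma \ref{lem:key}, $\lambda(\omega_*)=0$ and $\nabla\lambda(\omega_*)$ is a positive multiple of $c$. Let the columns of $V$ be an orthonormal basis of $c^\perp$, and put
\[
B:=I-\frac1\gamma\nabla^2\lambda(\omega_*),\qquad M:=V^TBV .
\]
Both matrices are positive semidefinite by (\ref{eq:gamma}). The next result contains \cite[Theorem 4.5]{Mengi2013}, and also establishes the existence of the limit, which is presupposed there. The linearization is that of \cite{Mengi2013}. We combine it with Poincar\'e's argument for linear recurrences \cite{Poincare}.

\begin{theorem}[Rate of Convergence]
The limit $\tau:=\lim\|p_{k+1}\|/\|p_k\|$ exists. If $Bp_k/\|p_k\|$ converges to a multiple of $c$, then $\tau=0$. Otherwise $\tau$ is an eigenvalue of $M$, so that $\sigma_{\min}(M)\le\tau\le\|M\|$.
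\end{theorem}
\begin{proof}
The gradient of $(\|\nabla\lambda\|^2-2\gamma\lambda)^{1/2}$ at $\omega_*$ is $-\gamma Bc$. So (\ref{eq:update}) gives
\begin{equation}\label{eq:lin}
p_{k+1}=Jp_k+o(\|p_k\|),\qquad J:=(I-cc^T)B=VV^TB .
\end{equation}
Since $M$ and $V^TB^{1/2}$ have the same range, $V^TBc=Ma$ for some $a$. With $z:=c-Va$ we have $JV=VM$ and $Jz=0$. Thus $J$ is similar to ${\rm diag}(M,0)$, and is diagonalizable. Let $\tau_1>\dots>\tau_r\ge0$ be its distinct eigenvalues.

Split $p_k=\sum_jp_k^j$ along the eigenspaces. Let $N_k:=\max_j\|p_k^j\|$, and let $i(k)$ be an index attaining this maximum. By (\ref{eq:lin}),
\[
\|p_{k+1}^j\|=\tau_j\|p_k^j\|+o(N_k).
\]
For large $k$, a component with a smaller eigenvalue cannot catch up with the largest component, so $i(k+1)\le i(k)$. Hence $i(k)$ is eventually a constant $i$, and $N_{k+1}/N_k\to\tau_i$. For $j\ne i$, the numbers $w_k:=\|p_k^j\|/N_k\in[0,1]$ satisfy $\tau_iw_{k+1}=\tau_jw_k+o(1)$. Taking upper limits shows that $w_k\to0$. Therefore $p_k=p_k^i+o(N_k)$, and the limit $\tau$ exists and equals $\tau_i$.

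If $Bp_k/\|p_k\|$ tends to a multiple of $c$, then $\tau=0$ by (\ref{eq:lin}). Finally, suppose $\tau$ is not an eigenvalue of $M$. Its eigenspace for $J$ is then spanned by $z$. As $c^Tz=1$ and $c^Tp_k\le0$, we get $p_k/\|p_k\|\to-z/\|z\|$. Since $Jz=0$ means that $Bz$ is a multiple of $c$, we are in the first case.
\end{proof}

\section{Case Study: Two Counterexamples}\label{sec:case}

In both examples $n=1$, so $\A=\lambda$ and $\Sm=\R^d$.

\medskip\noindent
\textbf{Failure of (P1):} Let $\omega=(x,y)$, $c=(1,0)$, and
\[
\lambda(x,y)=x^2-h(y),\qquad h(y):=1+\int_0^y\frac{t^2(1-t)}{1+t^2}\,dt .
\]
The function $h$ is analytic and tends to $-\infty$ as $|y|\to\infty$, so $\F$ is bounded. Every $\gamma\ge2$ satisfies (\ref{eq:gamma}), because $\nabla^2\lambda={\rm diag}(2,-h'')$ and
\[
-h''(y)=1+\frac{y^2-2y-1}{(1+y^2)^2}\le1+\frac{2y^2}{(1+y^2)^2}\le2 .
\]
Moreover, $h$ increases strictly up to $y=1$ and decreases strictly afterwards. At a feasible point with $y\ne1$ we can move $y$ slightly towards $1$ and then increase $x$. So the only local maximizer is $(\sqrt{h(1)},1)$, and it is strict and regular.

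Start from any feasible point with $-1<y_0<0$. These points include a nonempty open set, since $h(0)=1$. The second component of (\ref{eq:update}) reads $y_{k+1}=y_k+h'(y_k)/\gamma$, and for $-1<y<0$ we have
\[
0<h'(y)=|y|\,\frac{|y|+y^2}{1+y^2}<|y| .
\]
Hence $y_k<y_{k+1}<0$ and $\nabla\lambda_k\ne0$ for all $k$. Every hypothesis of (M) holds, yet the iterates stay at distance more than one from the only local maximizer. In fact $y_k\to0$, so by Lemma \ref{lem:key} they converge to $(1,0)$. This is a regular stationary point at which the boundary of $\F$ has an inflection.

\medskip\noindent
\textbf{Failure of (P2):} Let $d=1$, $c=1$, $\gamma=4$, and
\[
\lambda(\omega)=\frac{\omega^2(\omega^2-1)}{1+\omega^2},\qquad
\lambda''(\omega)=2+\frac{12\omega^2-4}{(1+\omega^2)^3}\le3 .
\]
Here $\F=[-1,1]$. The point $1$ is the only local maximizer and the only regular stationary point, so (P1) holds. If $\omega_k<0$, then $\lambda''<\gamma$ gives $q_k(0)>\lambda(0)=0$. The interval (\ref{eq:q}) then misses $0$, so $\omega_{k+1}<0$. Iterates started in $(-1/2,0)$ thus remain there, and $\lambda'$ does not vanish on that interval. Again the hypotheses of (M) hold and its conclusion fails. The limit is the stationary point $0$, which is not regular.

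\section{Conclusion}

The convergence theory of the support based algorithm follows from identity (\ref{eq:key}). Summed directly, it gives stationarity of limit points and the corrected form of (M). Divided by $\rho_k$, it gives a descent inequality for the Lagrangian, and with it convergence even when the limiting eigenvalue is multiple or its gradient vanishes. Local maximality of the limit requires an assumption such as (P1), since the algorithm stops at every regular stationary point.

\end{document}
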